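\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\let\hat\widehat

\title{Short Proofs of the Minimax Bounds for Gaussian Mixtures\\ with Sparse Mean Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azizyan, Singh and Wasserman bounded the minimax clustering loss for a mixture of two isotropic Gaussians from above and below, with and without sparsity. We give short proofs of all four of their theorems, for the same loss and the same estimators. The lower bounds follow from one application of the Cauchy--Schwarz inequality, and need no packing set, Kullback--Leibler bound or Fano inequality. The upper bounds follow from writing the sample covariance exactly as a rank-one matrix plus a Wishart matrix. The proofs also improve the constants, weaken the hypotheses and remove a logarithmic factor.
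\end{abstract}

\section{Introduction}

When only a few of many measured features distinguish two groups, one hopes to cluster well by discarding the others. \citet{asw}, henceforth ASW, made this precise for two spherical Gaussians whose means differ in $s$ of $d$ coordinates. Their main result is a pair of upper and lower bounds on the minimax loss in which $d$ appears only through a logarithm, together with the corresponding pair for the problem without sparsity.

The statements are simple, but the proofs pass through a long chain of auxiliary estimates. Our aim is to replace that chain by arguments that can be given in full in about three pages. The contributions are these:
\begin{itemize}
\item We prove both lower bounds at once. The hypotheses are orthogonal perturbations of one reference mixture, so their $\chi^2$ divergence from it is bounded in a line. The prior is a product, so the rest is a binomial moment.
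\item We derive both upper bounds from one identity, $\hat\Sigma_n=bb^T+W$. It leaves no cross terms between signal and noise, and it shows directly that variance screening discards only small coordinates of $b$.
\item We recover each theorem of ASW in a stronger form. None of their lemmas is used. The only estimates we import are the standard tail bounds for normal variables, $\chi^2$ variables and sums of random signs.
\end{itemize}

{\bf Related Work.}
The lower bounds of ASW combine an approximate triangle inequality, two-sided integral estimates of the loss, a Kullback--Leibler (KL) bound, two packing lemmas and Fano's inequality. Their upper bounds expand the error of the sample covariance, control its operator norm and its off-diagonal entries separately, and apply a refined Davis--Kahan theorem. A further concentration argument handles the screening step. We keep their estimators, and their device of placing most of the mean separation on one known coordinate.

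Two later arguments are closest to ours, and we borrow from both. For discriminant analysis, \citet[Appendix A.5 of the arXiv version]{cz} bound the mixture density below by a Gaussian density and so compare the loss with an angle. Proposition~\ref{prop:angle} is their observation, adapted to unlabeled clusters. \citet[Appendix B]{wz} obtain sharp rates for estimating the means. They use the same density bound to control a one-dimensional $\chi^2$ divergence, and treat the other coordinates with the chain rule for KL divergence. Proposition~\ref{prop:chi} is their computation carried out directly in $\bR^d$. Inserting these two arguments into the proof of ASW would still leave a KL bound, the packing lemmas and Fano's inequality, and would not shorten the upper bounds. These are the parts we simplify. Related minimax results for excess risk are in \citet{li} and \citet{chime}, and \citet{lwb} treat the error in labeling the sample itself.

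The general techniques below are also known. Packing-free lower bounds were developed by \citet{dw} and, for $\chi^2$ and other divergences, by \citet{cgz}. Priors with one spike per block are standard in sparse estimation \citep{johnstone}. The rotation behind our identity is the classical one from multivariate analysis of variance \citep{anderson}. The variational treatment of the leading eigenvector follows \citet{vl}, the net argument follows \citet{vershynin}, and screening by variances before computing principal components goes back to \citet{jl}.

\section{Problem Setup}

For $\theta=(\mu_0-\mu,\mu_0+\mu)$, let $P_\theta$ be the law of
$$X=\mu_0+Y\mu+\sigma Z,$$
where $Y$ is a uniform random sign and $Z\sim\cN(0,I_d)$ is independent of $Y$. We observe independent copies $X_1,\dots,X_n$ of $X$. The parameter classes are
$$
\Theta_\lambda=\{\theta:2\|\mu\|\ge\lambda\},\qquad
\Theta_{\lambda,s}=\{\theta\in\Theta_\lambda:\|\mu\|_0\le s\},
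$$
with $\lambda>0$. A clustering is a measurable map $F:\bR^d\to\{-1,1\}$. For a probability measure $P$, put
$$D_P(F,G)=\min\{P(F\ne G),\,P(F\ne -G)\}\le\tfrac12 .$$
For fixed $P$, this satisfies the triangle inequality. The Bayes rule is $F_\theta(x)=\sign(\mu^T(x-\mu_0))$, with $\sign(0)=1$, and the loss of ASW is $L_\theta(F)=D_{P_\theta}(F,F_\theta)$.

Let $\hat\mu_n=n^{-1}\sum_iX_i$ and $\hat\Sigma_n=n^{-1}\sum_i(X_i-\hat\mu_n)(X_i-\hat\mu_n)^T$. For $A\subseteq[d]=\{1,\dots,d\}$, the principal component rule on the features $A$ is
$$\hat F_A(x)=\sign\big(v^T(x-\hat\mu_n)\big),$$
where $v$ maximizes $v^T\hat\Sigma_nv$ among unit vectors supported on $A$. If $A$ is empty, the rule is constant.

A subscript $A$ on a vector or matrix sets the entries outside $A$, or outside $A\times A$, to zero. Matrix norms are operator norms. We write $\phi$ and $\Phi$ for the density and distribution function of $\cN(0,1)$. In all proofs we rescale so that $\sigma=1$, and we write $\xi=\|\mu\|$.

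\section{Minimax Bounds}

The theorems are numbered as in ASW. After each one we record the original statement for comparison.

\subsection{The setting without sparsity}

\begin{theorem}[Upper bound]\label{thm:1}
If $n\ge4d$, then
$$
\sup_{\theta\in\Theta_\lambda}\bE_\theta L_\theta(\hat F_{[d]})\le210\max\left(\frac{4\sigma^2}{\lambda^2},1\right)\sqrt{\frac dn}.
$$
If in addition $\lambda/\sigma\ge30\sqrt d$, the left side is at most $2e^{-n/32}+e^{-\lambda^2/(32\sigma^2)}$.
\end{theorem}

ASW assume $n\ge\max(68,4d)$. Their first bound has $600$ in place of $210$ and an extra factor $\sqrt{\log(nd)}$. Their second is $17e^{-n/32}+9e^{-\lambda^2/(80\sigma^2)}$, for $\lambda/\sigma\ge2\max(80,14\sqrt{5d})$.

\begin{theorem}[Lower bound]\label{thm:2}
If $d\ge2$ and $\lambda/\sigma\le2$, then
$$
\inf_{\hat F}\sup_{\theta\in\Theta_\lambda}\bE_\theta L_\theta(\hat F)\ge\frac1{32}\min\left\{\frac{\sigma^2}{\lambda^2}\sqrt{\frac{(d-1)\log2}{n}},\,1\right\}.
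$$
\end{theorem}

ASW assume $d\ge9$ and $\lambda/\sigma\le0.2$, and obtain $\frac1{500}\min\big\{\frac{\sigma^2}{3\lambda^2}\sqrt{(d-1)\log(2)/n},\frac14\big\}$. For $d\ge2$, $n\ge4d$ and $\lambda\le2\sigma$, Theorems~\ref{thm:1} and~\ref{thm:2}, with the trivial bound $L_\theta\le\frac12$, determine the minimax loss up to an absolute constant.

\subsection{The sparse setting}

The screening rule of ASW keeps the features in $\hat S_n=\{i:\hat\Sigma_n(i,i)>\hat\tau_n\}$, where
$$
\hat\tau_n=\frac{1+\alpha}{1-\alpha}\min_{i\in[d]}\hat\Sigma_n(i,i),\qquad
\alpha=\sqrt{\frac{6\log(nd)}n}+\frac{2\log(nd)}n .
$$

\begin{theorem}[Upper bound]\label{thm:3}
If $1\le s<d$, $n\ge4s$ and $\alpha\le\frac14$, then
$$
\sup_{\theta\in\Theta_{\lambda,s}}\bE_\theta L_\theta(\hat F_{\hat S_n})\le211\max\left(\frac{4\sigma^2}{\lambda^2},1\right)\sqrt{\frac sn}+48\,\frac{\sigma\sqrt s}{\lambda}\left(\frac{\log(nd)}n\right)^{1/4}.
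$$
\end{theorem}

ASW also assume $n\ge68$. Their first term is $603\max(16\sigma^2/\lambda^2,1)\sqrt{s\log(ns)/n}$, and their second has $220$ in place of $48$. The condition $s<d$ is the standing assumption of their Section 3.2, and it cannot be dropped. Indeed, if $s=d=2$ and $\mu=(1,1)$, the two sample variances differ by $O_P(n^{-1/2})=o_P(\alpha)$, so $\hat S_n$ is empty with probability tending to one.

\begin{theorem}[Lower bound]\label{thm:4}
Let $2\le s\le d$ and $\lambda/\sigma\le2$, and put $q=2\lfloor\frac{d-1}{s-1}\rfloor$. Then
$$
\inf_{\hat F}\sup_{\theta\in\Theta_{\lambda,s}}\bE_\theta L_\theta(\hat F)\ge\frac1{32}\min\left\{\frac{\sigma^2}{\lambda^2}\sqrt{\frac{(s-1)\log q}{n}},\,1\right\}.
$$
\end{theorem}

ASW assume $\lambda/\sigma\le0.2$ and $5\le s\le\frac{d-1}4+1$, and obtain $\frac1{600}\min\big\{\sqrt{\frac8{45}}\frac{\sigma^2}{\lambda^2}\sqrt{\frac{s-1}n\log\frac{d-1}{s-1}},\frac12\big\}$. This follows from Theorem~\ref{thm:4} because $q\ge\frac{d-1}{s-1}$.

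\section{Proofs of the Lower Bounds}

Theorem~\ref{thm:2} is the case $s=d$ of Theorem~\ref{thm:4}, so there is only one bound to prove. In this section $\mu_0=0$, and we index $P$, $F$ and $L$ by $\mu$. The density of $P_\mu$ with respect to $\gamma=\cN(0,I_d)$ satisfies
\begin{equation}\label{eq:density}
\ell_\mu(x)=e^{-\|\mu\|^2/2}\cosh(\mu^Tx)\ge e^{-1/2}\qquad\text{whenever }\|\mu\|\le1 .
\end{equation}
This inequality controls both the loss and the divergence.

\begin{prop}\label{prop:angle}
If $\|\mu\|=\|\mu'\|=\xi\in(0,1]$ and $\mu^T\mu'\ge0$, then every clustering $F$ satisfies
$$L_\mu(F)+L_{\mu'}(F)\ge\frac{\|\mu-\mu'\|}{\pi\sqrt e\,\xi}.$$
\end{prop}
\begin{proof}
By \eqref{eq:density} and the triangle inequality for $D_\gamma$, the left side is at least $e^{-1/2}D_\gamma(F_\mu,F_{\mu'})$. Let $\beta\le\pi/2$ be the angle between $\mu$ and $\mu'$. Rotation invariance of $\gamma$ gives $D_\gamma(F_\mu,F_{\mu'})=\beta/\pi$, and the arc $\xi\beta$ is at least the chord $\|\mu-\mu'\|$.
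\end{proof}

\begin{prop}\label{prop:chi}
If $\mu=\nu+w$ with $\nu^Tw=0$ and $\|\mu\|=\xi\le1$, then $\int\ell_\mu^2/\ell_\nu\,d\gamma\le1+2\xi^2\|w\|^2$.
\end{prop}
\begin{proof}
The Gaussian moment generating function gives $\int\ell_a\ell_{a'}\,d\gamma=\cosh(a^Ta')$ for all $a,a'\in\bR^d$. Using \eqref{eq:density} for $\nu$, and then $\mu^T\nu=\|\nu\|^2=\xi^2-\|w\|^2$, we get
$$
\int\frac{\ell_\mu^2}{\ell_\nu}\,d\gamma-1=\int\frac{(\ell_\mu-\ell_\nu)^2}{\ell_\nu}\,d\gamma
\le\sqrt e\,\big(\cosh(\xi^2)-\cosh(\|\nu\|^2)\big)\le\sqrt e\,\sinh(\xi^2)\|w\|^2 .
$$
Finally, $\sinh(\xi^2)\le\xi^2\sinh1$ by convexity, and $\sqrt e\sinh1<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Let $k=s-1$, $\xi=\lambda/2\le1$ and $\rho=\min\{\lambda^{-2}\sqrt{k\log(q)/n},1\}$. Choose $k$ disjoint blocks of $q/2$ coordinates in $[d-1]$. Draw $\omega_1,\dots,\omega_k$ independently, with $\omega_j$ uniform on the $q$ signed basis vectors $\pm e_i$ of block $j$, and set
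$$
\mu_\omega=\nu+\frac{\rho\xi}{\sqrt{2k}}\sum_{j=1}^k\omega_j,\qquad\nu=\xi\sqrt{1-\rho^2/2}\;e_d .
$$
Each $\mu_\omega$ has norm $\xi$ and $s$ nonzero entries, so this is a prior on $\Theta_{\lambda,s}$. Any two of these vectors have inner product at least $\xi^2(1-\rho^2)\ge0$. Let $\bE$ denote expectation over $\omega$ and a sample from $P_{\mu_\omega}$.

Given an estimator $\hat F$, let $\hat\omega$ minimize $L_{\mu_{\omega'}}(\hat F)$ over $\omega'$, with a fixed rule for ties. Let $N$ be the number of blocks in which $\hat\omega_j=\omega_j$. In every other block $\|\hat\omega_j-\omega_j\|^2\ge2$, so $\|\mu_{\hat\omega}-\mu_\omega\|\ge\rho\xi\sqrt{1-N/k}\ge\rho\xi(1-N/k)$. By Proposition~\ref{prop:angle},
\begin{equation}\label{eq:blocks}
2L_{\mu_\omega}(\hat F)\ge L_{\mu_\omega}(\hat F)+L_{\mu_{\hat\omega}}(\hat F)\ge\frac{\rho}{\pi\sqrt e}\left(1-\frac Nk\right).
\end{equation}

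To bound $\bE N$, let $\bE_0$ denote expectation when the sample is instead drawn from $P_\nu$, independently of $\omega$. Then $N$ is binomial with parameters $k$ and $1/q$, so
$$\bE_0\,q^N=(2-1/q)^k\le q^{3k/5}.$$
(For $q=2$ use $3/2<2^{3/5}$, and for $q\ge4$ use $2\le q^{1/2}$.) By Proposition~\ref{prop:chi}, the likelihood ratio $\Lambda=\prod_i\ell_{\mu_\omega}(X_i)/\ell_\nu(X_i)$ satisfies
$$\bE_0\Lambda^2\le(1+\rho^2\xi^4)^n\le e^{n\rho^2\lambda^4/16}\le q^{k/16}.$$
The Jensen and Cauchy--Schwarz inequalities now give
$$
q^{\bE N}\le\big(\bE\,q^{N/2}\big)^2=\big(\bE_0[\Lambda q^{N/2}]\big)^2\le q^{k/16}\,q^{3k/5}\le q^{2k/3}.
$$
Thus $\bE N\le2k/3$. By \eqref{eq:blocks}, the average risk under the prior is at least $\rho/(6\pi\sqrt e)\ge\rho/32$.
\end{proof}

\section{Proofs of the Upper Bounds}

Proposition~\ref{prop:identity} is the identity on which the section rests. Propositions~\ref{prop:eigen} and~\ref{prop:loss} pass from it to the loss, and Proposition~\ref{prop:wishart} bounds the noise matrix. Write $X_i=\mu_0+Y_i\mu+Z_i$ and $\bar Y=n^{-1}\sum_iY_i$. Note that $n\ge4$ in both theorems.

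\begin{prop}\label{prop:identity}
There are independent vectors $g_1,\dots,g_n\sim\cN(0,I_d/n)$ such that
$$
\hat\mu_n=\mu_0+\bar Y\mu+g_1,\qquad\hat\Sigma_n=bb^T+W,\qquad\text{where}\quad
b=\sqrt{1-\bar Y^2}\,\mu+g_2,\quad W=\sum_{j=3}^ng_jg_j^T .
$$
\end{prop}
\begin{proof}
Condition on the labels. Choose an orthonormal basis $a_1,\dots,a_n$ of $\bR^n$ with $a_1=n^{-1/2}(1,\dots,1)$ and $n^{-1/2}(Y_1,\dots,Y_n)=\bar Ya_1+\sqrt{1-\bar Y^2}\,a_2$. By rotation invariance, the vectors $g_j=n^{-1/2}\sum_ia_j(i)Z_i$ have the stated law. The vectors $U_j=n^{-1/2}\sum_ia_j(i)X_i$ are, in order, $\hat\mu_n=\mu_0+\bar Y\mu+g_1$, then $b$, then $g_3,\dots,g_n$. Orthonormality gives $\sum_jU_jU_j^T=n^{-1}\sum_iX_iX_i^T$. Subtract $\hat\mu_n\hat\mu_n^T$ from both sides.
\end{proof}

Given a unit vector $v$, let $\beta\in[0,\pi/2]$ be the angle between the lines spanned by $v$ and $\mu$.

\begin{prop}\label{prop:eigen}
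If $v$ maximizes $v^T\hat\Sigma_nv$ among unit vectors supported on $A$, then
$$\sin\beta\le\frac{2\|b_A-\mu\|}{\xi}+\frac{4\|(W-I)_A\|}{\xi^2}.$$
\end{prop}
\begin{proof}
The claim is trivial unless $\|b_A-\mu\|\le\xi/2$, so assume $\|b_A\|\ge\xi/2$. Put $u=b_A/\|b_A\|$ and $M=(W-I)_A$, and let $\psi$ be the angle between $u$ and $v$. From $u^T\hat\Sigma_nu\le v^T\hat\Sigma_nv$ and $\|v-u\|\,\|v+u\|=2\sin\psi$ we get
$$\|b_A\|^2\sin^2\psi\le v^TMv-u^TMu=(v-u)^TM(v+u)\le2\|M\|\sin\psi .$$
So the distance from $b_A$ to the line $\bR v$ is $\|b_A\|\sin\psi\le4\|M\|/\xi$. The distance from $\mu$ to that line is $\xi\sin\beta$, and it is larger by at most $\|b_A-\mu\|$.
\end{proof}

\begin{prop}\label{prop:loss}
If $F(x)=\sign(v^T(x-\mu_0)-t)$ with $\|v\|=1$, then $L_\theta(F)\le3\sin\beta+3|t|/\max(1,\xi)$.
\end{prop}
\begin{proof}
We may assume $\sin\beta\le\frac12$. Negating both $v$ and $t$ preserves the loss, so we may also assume $v^T\mu\ge0$. For $X\sim P_\theta$ let $T=\mu^T(X-\mu_0)/\xi$. For all $y\ge0$,
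\begin{equation}\label{eq:margin}
\bP(|T|\le y)=\int_{\xi-y}^{\xi+y}\phi(z)\,dz\le\frac{2y}{\max(1,\xi)} .
\end{equation}
Indeed, the bound $2y$ holds because $\phi\le1$. The bound $2y/\xi$ is trivial if $y\ge\xi/2$, and otherwise the integrand is at most $\phi(\xi/2)\le1/\xi$.

Now $v^T(X-\mu_0)=T\cos\beta+Z'\sin\beta$, with $Z'$ standard normal and independent of $T$. Since $F_\theta(X)=\sign T$, the event $F(X)\ne F_\theta(X)$ forces $|T|\le(|Z'|\sin\beta+|t|)/\cos\beta$. Apply \eqref{eq:margin} conditionally on $Z'$, and use $\bE|Z'|\le1$ and $2/\cos\beta\le3$.
\end{proof}

We use the following standard tail bound \citep[Lemma 1]{lm}.

\begin{lemma}\label{lem:chi}
If $V\sim\chi^2_m$ and $x>0$, then each of the events $V\ge m+2\sqrt{mx}+2x$ and $V\le m-2\sqrt{mx}$ has probability at most $e^{-x}$.
\end{lemma}

In particular, with $h(x)=2\sqrt{x/n}+2x/n$,
\begin{equation}\label{eq:chi}
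\bP\big(|V/n-1|>h(x)\big)\le2e^{-x}\qquad\text{if }n-2\le m\le n\text{ and }x\ge1 .
\end{equation}

\begin{prop}\label{prop:wishart}
If $S$ is a fixed set of $s$ coordinates with $1\le s\le n/4$, then $\bE\|(W-I)_S\|\le16\sqrt{s/n}$.
\end{prop}
\begin{proof}
Let $M=(W-I)_S$. A maximal $\frac14$-separated subset of the unit sphere of $\bR^S$ has at most $9^s$ points $z$, by comparing volumes. Every unit vector of $\bR^S$ is within $\frac14$ of one of them, so $\|M\|\le\max_z|z^TMz|+\|M\|/2$. Each $nz^TWz$ is $\chi^2_{n-2}$, so \eqref{eq:chi} gives
$$\bP\big(\|M\|>2h(3s+x)\big)\le2\cdot9^se^{-3s-x}\le e^{-x}\qquad(x\ge0).$$
Thus $\|M\|$ is stochastically dominated by $2h(3s+\eta)$, with $\eta$ exponential of mean one. Since $h$ is concave and increasing, $\bE\|M\|\le2h(4s)=8\sqrt{s/n}+16s/n\le16\sqrt{s/n}$.
\end{proof}

We now combine these facts. Fix a set $S$ of $s\le n/4$ coordinates containing the support of $\mu$, and let $A\subseteq S$. For nonempty $A$, the rule $\hat F_A$ has the form in Proposition~\ref{prop:loss} with $t=v^T(\bar Y\mu+g_1)$. Since $v$ is supported on $S$ and $1-\sqrt{1-\bar Y^2}\le\bar Y^2$,
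\begin{equation}\label{eq:errors}
|t|\le\xi|\bar Y|+\|(g_1)_S\|,\qquad\|b_A-\mu\|\le\xi\bar Y^2+\|(g_2)_S\|+\|b_{S\setminus A}\| .
\end{equation}
Propositions~\ref{prop:eigen} and~\ref{prop:loss} therefore give
\begin{equation}\label{eq:master}
L_\theta(\hat F_A)\le B+\frac{6\|b_{S\setminus A}\|}\xi,\qquad
B=9|\bar Y|+3\|(g_1)_S\|+\frac{6\|(g_2)_S\|}\xi+\frac{12\|(W-I)_S\|}{\xi^2}.
\end{equation}
For empty $A$, the right side is at least $6$ by the second inequality in \eqref{eq:errors}. So \eqref{eq:master} holds for all $A\subseteq S$ simultaneously, and $A$ may depend on the data. Since $\bE|\bar Y|\le n^{-1/2}$ and $\bE\|(g_j)_S\|\le\sqrt{s/n}$, Proposition~\ref{prop:wishart} and $\xi\ge\lambda/2$ yield
\begin{equation}\label{eq:mean}
\bE B\le\left(12+\frac6\xi+\frac{192}{\xi^2}\right)\sqrt{\frac sn}\le210\max\left(\frac4{\lambda^2},1\right)\sqrt{\frac sn}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
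The first bound is \eqref{eq:master} and \eqref{eq:mean} with $A=S=[d]$.

For the second, $\xi\ge15\sqrt d$ implies $2d\le\xi^2/100$. Consider the event that $|\bar Y|\le\frac14$ and $\sum_j\|g_j\|^2\le2d$. Hoeffding's inequality $\bP(|\bar Y|>y)\le2e^{-ny^2/2}$, and Lemma~\ref{lem:chi} with $m=nd$ and $x=nd/8$, show that it fails with probability at most $3e^{-n/32}$. As the loss is at most $\frac12$, failure contributes at most $2e^{-n/32}$ to the risk.

On the event, $\|g_1\|,\|g_2\|\le\xi/10$ and $\|W-I\|\le\max(1,\tr W)\le\xi^2/100$. By \eqref{eq:errors} and Proposition~\ref{prop:eigen}, $|t|\le0.35\,\xi$ and $\sin\beta\le2(\frac1{16}+\frac1{10})+\frac4{100}<\frac12$. Hence $\xi\cos\beta-|t|\ge\xi/2$. That is, the two means lie on opposite sides of the estimated hyperplane, each at distance at least $\xi/2$. Up to relabeling, $\hat F_{[d]}$ therefore misses the label $Y$ of a new point with probability at most $\Phi(-\xi/2)$. The same is true of $F_\theta$, so the loss is at most $2\Phi(-\xi/2)\le e^{-\xi^2/8}\le e^{-\lambda^2/32}$.
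\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $x=\log(nd)\ge1$, so that $h(x)\le\alpha$. Since $\alpha\le\frac14$ forces $\sqrt{x/n}\le\frac14$, we also have $\alpha\le3\sqrt{x/n}$. By Proposition~\ref{prop:identity},
$$\hat\Sigma_n(i,i)=b(i)^2+W(i,i).$$
Here $nW(i,i)\sim\chi^2_{n-2}$ for every $i$, and $n\hat\Sigma_n(i,i)\sim\chi^2_{n-1}$ for $i\notin S$. By \eqref{eq:chi}, with probability at least $1-4/n$, all the $W(i,i)$, and all the $\hat\Sigma_n(i,i)$ with $i\notin S$, lie in $[1-\alpha,1+\alpha]$.

On this event $\min_i\hat\Sigma_n(i,i)$ lies in the same interval, because $\hat\Sigma_n(i,i)\ge W(i,i)$ and $S\ne[d]$. So $1+\alpha\le\hat\tau_n\le(1+\alpha)^2/(1-\alpha)$. The left inequality gives $\hat S_n\subseteq S$. The right one gives, for every $i\notin\hat S_n$,
$$
b(i)^2\le\frac{(1+\alpha)^2}{1-\alpha}-(1-\alpha)=\frac{4\alpha}{1-\alpha}\le16\sqrt{\frac xn}.
$$
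Now \eqref{eq:master} with $A=\hat S_n$ bounds the loss by $B+48\sqrt s\,(x/n)^{1/4}/\lambda$. The complementary event contributes at most $2/n\le\sqrt{s/n}$ to the risk, and \eqref{eq:mean} finishes the proof.
\end{proof}

\section{Conclusion}

The four bounds of ASW come from two elementary properties of the model. A weakly separated mixture dominates a constant multiple of a fixed Gaussian, and this controls both the loss and the likelihood ratio. The sample covariance is a rank-one matrix plus pure noise, and this controls both the principal component and the screening step.

The sparse upper and lower bounds still differ in rate, as they do in ASW, since we have analyzed the same screening rule. \citet{lwb} give evidence that a quadratic dependence of the sample size on $s$ is unavoidable for polynomial-time methods in the high-dimensional regime.

\end{document}
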